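# Exact rate of Gaussian approximation for intermediate conditional expectile curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girard, Stupfler and Usseglio-Carleve proved that the kernel estimator of the conditional expectiles of a heavy-tailed response is asymptotically normal at finitely many proportional intermediate levels. We keep their setting: independent data, a fixed covariate value, a conditional tail index $\gamma<1/2$, and their smoothness and bandwidth conditions. We show that the Gaussian approximation holds for the whole standardized expectile curve, in the supremum norm, from their level up to any higher intermediate level. If the negative part of the response has a locally bounded third conditional moment, we also find the exact order of the error in the bounded Lipschitz distance, the smoothing bias being taken as the mean of the Gaussian process. Let $k$ be the effective number of tail observations at the highest level. The order is $k^{-1/2}$ for $\gamma<1/3$. For tails comparable to a power function, it is $k^{-1/2}\log k$ at $\gamma=1/3$ and $k^{1-1/(2\gamma)}$ for $1/3<\gamma<1/2$. No Gaussian law achieves a smaller order, even at the highest level alone.

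**Keywords.** Conditional expectiles, Gaussian coupling, heavy tails, kernel estimation, rate of convergence, simultaneous inference.

## 1 Introduction

Expectiles are the least squares counterparts of quantiles. Following Newey and Powell (1987), the expectile of level $\alpha\in(0,1)$ of an integrable variable $Y$ is the unique root $t$ of
$$\mathbb E[\varphi_\alpha(Y-t)]=0,\qquad \varphi_\alpha(z)=\alpha z_+-(1-\alpha)z_-=(2\alpha-1)z_++(1-\alpha)z. \tag{1.1}$$
For $\alpha\ge1/2$ it is a coherent risk measure (Bellini et al., 2014), and it responds to the size of the largest losses. Because of this sensitivity, a few observations can weigh heavily on a high sample expectile. It is therefore natural to ask how accurate its Gaussian approximation is.

When $Y$ is observed with a covariate $\boldsymbol X\in\mathbb R^p$, conditional expectiles can be estimated by kernel smoothing with a bandwidth $h_n$. The basic result for heavy-tailed responses is Theorem 1 of Girard, Stupfler and Usseglio-Carleve (2022), hereafter GSU. They consider an intermediate level $\alpha_n$, meaning that $\alpha_n\to1$ and $nh_n^p(1-\alpha_n)\to\infty$. They prove the joint asymptotic normality of one quantile estimator and of finitely many expectile estimators at levels $1-\tau_j(1-\alpha_n)$. Daouia, Stupfler and Usseglio-Carleve (2023) extended this theory to strongly mixing data, and obtained optimal rates of estimation by evaluating the smoothing bias. These limit theorems are finite-dimensional and do not bound the distance to the Gaussian law.

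Functional results are available without covariates. Holzmann and Klar (2016) treat compact sets of fixed levels. Daouia, Girard and Stupfler (2020) approximate the tail expectile process by an integral of Brownian motion, under a second-order tail condition. Their remainder is $o_{\mathbb P}(1)$ in a weighted norm which discounts levels far above the reference level. To our knowledge, the exact order of the error in the Gaussian approximation of an intermediate sample expectile has not been determined, even at a single level.

This paper strengthens Theorem 1 of GSU in three ways.

* The finite set of levels becomes an interval $[\alpha_n,\beta_n]$, where $\beta_n$ is any intermediate level. The ratio $(1-\alpha_n)/(1-\beta_n)$ may diverge. Each level is standardized at its own rate, and no weight is used.
* We give an explicit error bound. Under a mild condition on the left tail, we prove a matching lower bound against all Gaussian laws. The whole curve is then approximated at the same rate as its last point.
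* The upper bound does not need their moment of order $2+\delta$ on $Y_-$, and it allows a bias that is not negligible.

No second-order tail condition is used. Unlike Daouia et al. (2023), we treat independent data only.

For the upper bound, we cut the tail into geometric blocks and couple each block with Gaussian noise. A direct use of the construction of Komlós, Major and Tusnády (1975) would lose a logarithm. We use instead an anisotropic version, for Poisson measures, of the method of Bonis (2020), which combines the Gaussian interpolation of Otto and Villani (2000) with an exchangeable pair. Related Wasserstein bounds under fourth moments appear in Ruan (2026) and Fang et al. (2026), and couplings without logarithms over Sobolev classes in arXiv:2612.19842. We prove the coupling lemmas in the form we need. The lower bound follows the classical principle that truncated moments govern the rate in the central limit theorem for sums (Hall, 1982). Here one must also show that the nonlinearity of the estimator cannot cancel the skewness of its linear part.

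Section 2 sets out the model and the approximating process. Section 3 states the results, and the Appendix contains the proofs.

## 2 Kernel estimation of the conditional expectile curve

Let $(\boldsymbol X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\boldsymbol X,Y)$, where $\boldsymbol X$ has density $g$. Write $\overline F(\cdot|\boldsymbol x')$, $q(\cdot|\boldsymbol x')$ and $m^{(j)}(\boldsymbol x')$ for the survival function, the quantile function and the $j$th moment of $Y$ given $\boldsymbol X=\boldsymbol x'$. A point $\boldsymbol x$ is fixed throughout and dropped from the notation. Thus $F$, $\overline F$, $q(\alpha)$ and the expectile $e(\alpha)$ refer to the law of $Y$ given $\boldsymbol X=\boldsymbol x$.

The following conditions, taken from GSU, are in force in all results.

$(\mathcal K)$ The kernel $K$ is a bounded probability density that vanishes outside the unit ball of a norm on $\mathbb R^p$.

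$(\mathcal L)$ One has $g(\boldsymbol x)>0$ and $m^{(2)}(\boldsymbol x)<\infty$. Each $f\in\{g,m^{(1)},m^{(2)}\}$ satisfies $f(\boldsymbol x')-f(\boldsymbol x)=O(\|\boldsymbol x'-\boldsymbol x\|)$ as $\boldsymbol x'\to\boldsymbol x$.

$\mathcal C_1(\gamma)$ The function $\overline F$ is continuously differentiable near infinity, and $y\overline F'(y)/\overline F(y)\to-1/\gamma$ as $y\to\infty$, where $0<\gamma<1/2$.

Put $w_i=K((\boldsymbol x-\boldsymbol X_i)/h_n)/\|K\|_\infty\in[0,1]$, and let $w$ denote a generic weight. The estimators $\widehat e_n(\alpha)$ and $\widehat q_n(\alpha)$ of GSU are the expectile and the quantile of the law $\sum_iw_i\delta_{Y_i}/\sum_iw_i$. We set them to $0$ if all weights vanish. The population version of this law has survival function
$$\overline F_h(y)=\mathbb E[w\mathbb 1_{\{Y>y\}}]/\mathbb E[w],$$
and we denote its expectile by $e_h(\alpha)$. The effective local sample size is
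$$N_n=\frac{n(\mathbb Ew)^2}{\mathbb Ew^2}\sim\frac{nh_n^pg(\boldsymbol x)}{\|K\|_2^2}.$$
The standardized error and its smoothing bias are
$$Z_n(\alpha)=\sqrt{N_n(1-\alpha)}\left(\frac{\widehat e_n(\alpha)}{e(\alpha)}-1\right),\qquad b_n(\alpha)=\sqrt{N_n(1-\alpha)}\left(\frac{e_h(\alpha)}{e(\alpha)}-1\right).$$

Let $\mathbb W$ be the centered Gaussian process on $L^2(F)$ with covariance $\int f_1f_2\,dF$. Define
$$Z(\alpha)=\theta(\alpha)\,\mathbb W[\varphi_\alpha(\cdot-e(\alpha))],$$
where
$$\theta(\alpha)=\frac{\sqrt{1-\alpha}}{e(\alpha)D(\alpha)},\qquad D(\alpha)=(2\alpha-1)\overline F(e(\alpha))+1-\alpha.$$
The process $Z$ depends on neither $n$ nor $K$. Its paths are continuously differentiable near $\alpha=1$, because $\mathbb W[(\cdot-z)_+]=\int_z^\infty W(\overline F(y))\,dy$ for a Brownian motion $W$. Relations (4.2) and (4.3) below show that, if $\alpha\to1$ and $(1-\beta)/(1-\alpha)\to t\in(0,1]$, then
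$$\operatorname{Cov}(Z(\alpha),Z(\beta))\to\gamma^2\sqrt t\left(\frac{t^{-\gamma}}{1-2\gamma}-1\right),\qquad \operatorname{Var}Z(\alpha)\to\sigma^2:=\frac{2\gamma^3}{1-2\gamma}. \tag{2.1}$$

We compare the laws of two random elements of a separable Banach space by
$$\mathsf d(\xi,\xi')=\inf\mathbb E[\|\xi-\xi'\|\wedge1],$$
where the infimum is over all couplings. By Kantorovich duality, this is the bounded Lipschitz distance: the supremum of $|\mathbb Ef(\xi)-\mathbb Ef(\xi')|$ over 1-Lipschitz functionals with values in $[0,1]$.

## 3 Main results

### 3.1 Approximation of the whole curve

All processes are restricted to an interval $I_n=[\alpha_n,\beta_n]$ and compared in the supremum norm. The interval may be a single point. We assume:

$(\mathcal I)$ One has $h_n\to0$, $\alpha_n\to1$, $\alpha_n\le\beta_n<1$ and $k_n:=N_n(1-\beta_n)\to\infty$.

We use the oscillation modulus of GSU,
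$$\omega_{h}(y)=\sup_{z\ge y,\ \|\boldsymbol x'-\boldsymbol x\|\le h}\frac1{\log z}\left|\log\frac{\overline F(z|\boldsymbol x')}{\overline F(z)}\right|.$$
Fix $\delta\in(0,1)$ and set $\omega_n=\omega_{h_n}((1-\delta)e(\alpha_n))$, together with
$$\ell_n=1+\log\frac{1-\alpha_n}{1-\beta_n},\qquad \epsilon_n=h_n+\omega_n|\log(1-\beta_n)|,\qquad r_n=\epsilon_n\sqrt{\ell_n}.$$
The term $r_n$ measures the effect of localization. The effects of the right and left tails are measured by
$$\Delta_n=\mathbb E\left[R^2\min\left(1,\frac R{\sqrt{k_n}}\right)\,\middle|\,R>1,\ \boldsymbol X=\boldsymbol x\right],\qquad R=\frac Y{e(\beta_n)},$$
$$\Delta_n^-=\sqrt{1-\alpha_n}\,L_n,\qquad L_n=\sup_{\|\boldsymbol x'-\boldsymbol x\|\le h_n}\mathbb E\left[Y_-^2\min\left(1,\frac{Y_-}{\sqrt{N_n}}\right)\,\middle|\,\boldsymbol X=\boldsymbol x'\right].$$
Note that $\Delta_n\ge k_n^{-1/2}$ as soon as $k_n\ge1$.

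**Theorem 1.** *Assume $(\mathcal K)$, $(\mathcal L)$, $\mathcal C_1(\gamma)$, $(\mathcal I)$ and $r_n\to0$. Then*
$$\mathsf d(Z_n,\ b_n+Z)=O(\Delta_n+\Delta_n^-+r_n),$$
*and the right-hand side tends to $0$.*

If $\omega_n=O(h_n)$, the condition $r_n\to0$ holds whenever $h_n\log^{3/2}n\to0$. In particular, no undersmoothing is required.

### 3.2 The exact rate

**Theorem 2.** *In addition to the conditions of Theorem 1, assume that $\Delta_n^-=O(\Delta_n)$ and $r_n=o(\Delta_n)$. Then there is $c>0$ such that, for all large $n$ and every Gaussian variable $G$, whatever its mean and variance,*
$$\mathsf d(Z_n(\beta_n),G)\ge c\,\Delta_n.$$
*Consequently $\mathsf d(Z_n,b_n+Z)\asymp\Delta_n$, and no sequence of Gaussian processes achieves a smaller order.*

The bandwidth conditions that GSU impose for expectiles amount to

$(\mathcal B)$ $\quad\overline b_n:=\sqrt{N_n(1-\alpha_n)}\,\big(h_n+\omega_n|\log(1-\alpha_n)|\big)\to0$.

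This condition does not involve $\beta_n$. Lemma 4 shows that it nevertheless implies $r_n=o(k_n^{-1/2})$ and $\sup_{I_n}|b_n|\to0$, for every $\beta_n$ allowed by $(\mathcal I)$.

**Corollary 1.** *Assume $(\mathcal K)$, $(\mathcal L)$, $\mathcal C_1(\gamma)$, $(\mathcal I)$ and $(\mathcal B)$. Suppose that $\mathbb E[Y_-^3|\boldsymbol X=\boldsymbol x']$ is bounded for $\boldsymbol x'$ near $\boldsymbol x$. If $\gamma\ge1/3$, suppose also that $\overline F(y)\asymp y^{-1/\gamma}$ as $y\to\infty$. Then*
$$\mathsf d(Z_n,\ b_n+Z)\asymp\begin{cases}k_n^{-1/2}&\text{if }\gamma<1/3,\\ k_n^{-1/2}\log k_n&\text{if }\gamma=1/3,\\ k_n^{1-1/(2\gamma)}&\text{if }1/3<\gamma<1/2.\end{cases}$$
*Without the condition $\overline F(y)\asymp y^{-1/\gamma}$, the distance is $k_n^{1-1/(2\gamma)+o(1)}$ for $1/3\le\gamma<1/2$.*

For example, take $\overline F(y|\boldsymbol x')=y^{-1/\gamma(\boldsymbol x')}$ for $y\ge1$, with $g$ and $\gamma(\cdot)$ Lipschitz, and take $h_n=n^{-1/(p+2)}$. Then $(\mathcal B)$ holds however slowly $\alpha_n$ tends to $1$, so Corollary 1 applies to every interval of intermediate levels. At $\gamma=0.45$ the exact order is $k_n^{-1/9}$. By Theorem 2, no deterministic correction of the mean or of the variance can improve this order.

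### 3.3 Joint and simultaneous inference

**Corollary 2.** *Under $(\mathcal K)$, $(\mathcal L)$, $\mathcal C_1(\gamma)$, $(\mathcal I)$ and $(\mathcal B)$, one has $\mathsf d(Z_n,Z)\to0$. Let also $1-a_n\sim\tau(1-\alpha_n)$ with $\tau>0$, and suppose that $(\mathcal B)$ still holds when $\omega_n$ is replaced by $\omega_{h_n}((1-\delta)q(a_n))$. Then*
$$\mathsf d\left(\left(Z_n,\ \sqrt{N_n(1-a_n)}\Big(\frac{\widehat q_n(a_n)}{q(a_n)}-1\Big)\right),\ \left(Z,\ \frac{\gamma\,\mathbb W[\mathbb 1_{(q(a_n),\infty)}]}{\sqrt{1-a_n}}\right)\right)\to0.$$

These are the hypotheses of Theorem 1 of GSU, less their moment condition on $Y_-$. Their theorem follows by taking $1-\beta_n=\tau_1(1-\alpha_n)$ and evaluating the curve at finitely many levels.

Uniformity in the level also gives an explicit confidence band.

**Corollary 3.** *Assume $(\mathcal K)$, $(\mathcal L)$, $\mathcal C_1(\gamma)$, $(\mathcal I)$ and $(\mathcal B)$. Let $\widehat\gamma_n\in(0,1/2)$ be consistent for $\gamma$. Fix $\nu\in(0,1)$ and $\eta>0$, and put*
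$$\widehat\sigma_n^2=\frac{2\widehat\gamma_n^3}{1-2\widehat\gamma_n},\qquad\widehat N_n=\frac{(\sum_iw_i)^2}{\sum_iw_i^2},\qquad u_n=\sqrt{2\log\frac{1+\ell_n/(2\pi)}\nu}.$$
*Then*
$$\liminf_{n\to\infty}\mathbb P\left(\left|\frac{\widehat e_n(\alpha)}{e(\alpha)}-1\right|\le\frac{(1+\eta)u_n\widehat\sigma_n}{\sqrt{\widehat N_n(1-\alpha)}}\ \text{ for all }\alpha\in I_n\right)\ge1-\nu.$$

The band is conservative. Since $\ell_n=O(\log n)$, it exceeds a pointwise interval in width by a factor $O(\sqrt{\log\log n})$.

## 4 Appendix

The letters $c,C$ denote positive constants that do not depend on $n$ or on the level, and that may change from line to line.

### 4.1 Preliminary results

Let $\mathcal W(\xi,\xi')=\inf\mathbb E\|\xi-\xi'\|$ be the Wasserstein distance, so that $\mathsf d\le\mathcal W$. On $\mathbb R^J$ we use the Euclidean norm $|\cdot|$. There $\mathcal W$ is the supremum of $|\mathbb Ef(\xi)-\mathbb Ef(\xi')|$ over smooth 1-Lipschitz functions $f$.

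We say that $\xi$ has *jump measure* $\Lambda$ if $\xi=\int u\,(\Pi-\Lambda)(du)$, where $\Pi$ is a Poisson measure with finite intensity $\Lambda$. In Lemmas 1 and 2, $\Sigma=\int uu^\top\Lambda(du)$ is the covariance matrix of $\xi$, and $G\sim\mathcal N(0,\Sigma)$.

**Lemma 1.** *Let $\Lambda$ be carried by the unit ball of $\mathbb R^J$. Suppose that the eigenvalues of $\Sigma$ satisfy $0<\lambda_j\le L^2j^{-4/3}$. Then $\mathcal W(\Sigma^{1/2}\xi,\Sigma^{1/2}G)\le CL$, where $C$ is an absolute constant.*

*Proof.* Let $\eta\sim\mathcal N(0,I)$ be independent of $\Pi$. For $\tau\in[0,1]$ put
$$O_\tau=\tau\xi+\eta,\qquad P_\tau=\Sigma(I+\tau^2\Sigma)^{-1/2}O_\tau,\qquad Q_\tau=\Sigma(I+\tau^2\Sigma)^{-3/2}.$$
The vector $P_0$ has the law of $\Sigma^{1/2}G$. Along an eigenvector with eigenvalue $\lambda$, the variance of $P_1-\Sigma^{1/2}\xi$ is
$$\lambda^2\big(1-\sqrt{\lambda/(1+\lambda)}\big)^2+\lambda^2/(1+\lambda)\le2\lambda.$$
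Since $\operatorname{tr}\Sigma\le4L^2$, it remains to bound $\mathcal W(P_0,P_1)$. One has $dP_\tau/d\tau=Q_\tau(\xi-\tau\Sigma\eta)$. Differentiating $\mathbb Ef(P_\tau)$ for smooth 1-Lipschitz $f$ therefore gives
$$\mathcal W(P_0,P_1)\le\int_0^1\mathbb E\big|Q_\tau\mathbb E[\xi-\tau\Sigma\eta\mid O_\tau]\big|\,d\tau.$$

The Mecke formula states that $\mathbb E\int f(u,\Pi)\Pi(du)=\int\mathbb Ef(u,\Pi+\delta_u)\Lambda(du)$; see Last and Penrose (2017, Theorem 4.1). For bounded measurable $\psi$, it yields
$$\mathbb E[\xi\psi(O_\tau)]=\mathbb E\int u\,[\psi(O_\tau+\tau u)-\psi(O_\tau)]\,\Lambda(du)=\mathbb E\int u\,[\psi(O_\tau)-\psi(O_\tau-\tau u)]\,\Pi(du).$$
Let $\mathcal E(u)=\exp(\tau\langle u,\eta\rangle-\tau^2|u|^2/2)$. A Gaussian shift gives
$$\mathbb E[\psi(O_\tau\pm\tau u)\mid\Pi]=\mathbb E[\psi(O_\tau)\mathcal E(\pm u)\mid\Pi].$$
Averaging the two expressions for $\mathbb E[\xi\psi(O_\tau)]$, we obtain $\mathbb E[\xi-\tau\Sigma\eta\mid O_\tau]=\mathbb E[R_1+R_2\mid O_\tau]$, where
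$$R_1=\int uH(u)\,\Lambda(du),\qquad H(u)=\frac{\mathcal E(u)-\mathcal E(-u)}2-\tau\langle u,\eta\rangle,$$
$$R_2=-\frac12\int u\,(\mathcal E(-u)-1)\,(\Pi-\Lambda)(du).$$

Bessel's inequality gives $|\Sigma^{-1/2}R_1|^2\le\int H^2d\Lambda$. Moreover,
$$\mathbb EH(u)^2=\sinh(\tau^2|u|^2)-\tau^2|u|^2\le\tau^6|u|^2,$$
and the operator norm of $Q_\tau\Sigma^{1/2}$ is at most $\tau^{-3}$. Hence $\mathbb E|Q_\tau R_1|\le\sqrt{\operatorname{tr}\Sigma}\le2L$.

For $R_2$, conditioning on $\eta$ gives
$$\begin{aligned}\mathbb E|Q_\tau R_2|^2&=\frac14\int|Q_\tau u|^2\big(\exp(\tau^2|u|^2)-1\big)\Lambda(du)\le\tau^2\sum_j\frac{\lambda_j^3}{(1+\tau^2\lambda_j)^3}\\&\le\tau^2\sum_{j\ge1}\min(L^6j^{-4},\tau^{-6})\le C\min(L^6\tau^2,L^{3/2}\tau^{-5/2}).\end{aligned}$$
Splitting at $\tau=1/L$ shows that the square root of this bound has integral at most $CL$ over $(0,\infty)$. $\square$

The next lemma allows unbounded jumps, in dimension two.

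**Lemma 2.** *Let $J=2$, and let the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. Then $\mathcal W(\xi,G)\le C\Delta$, where $\Delta=\int(|u|^2\wedge|u|^3)\,\Lambda(du)$.*

*Proof.* After a linear change of variables, $\Sigma=I$. We may assume that $r:=2\Delta<1$. Split $\xi=\xi'+\xi''$ according to whether $|u|\le r$ or $|u|>r$. Split $G=G'+G''$ into independent Gaussian vectors with the corresponding covariances.

Since $\int_{|u|>r}|u|^2d\Lambda\le\Delta/r=1/2$, the covariance of $\xi'$ lies between $I/2$ and $I$. Lemma 1, applied to $\xi'/r$ with $L=2/r$, gives $\mathcal W(\xi',G')\le Cr$.

It remains to compare $G'+\xi''$ with $G'+G''$. If $f$ is 1-Lipschitz, the derivatives of orders two and three of $f_0(z)=\mathbb Ef(z+G')$ are bounded by $C$. Let $\Lambda''$ be the jump measure of $\xi''$. For $s\in[0,1]$, let $\chi_s$ be the sum of a vector with jump measure $s\Lambda''$ and an independent copy of $\sqrt{1-s}\,G''$. Then
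$$\frac d{ds}\mathbb Ef_0(\chi_s)=\mathbb E\int\Big[f_0(\chi_s+u)-f_0(\chi_s)-u^\top\nabla f_0(\chi_s)-\tfrac12u^\top\nabla^2f_0(\chi_s)u\Big]\Lambda''(du).$$
By Taylor's formula, this is at most $C\Delta$ in absolute value. Integrating over $s$ completes the proof. $\square$

**Lemma 3.** *Let $\Pi$ be a Poisson measure on $[0,1]^2$ with finite intensity $\Lambda(dw,du)$. Suppose that the $u$-marginal of $w^2\Lambda$ has a density between $\lambda$ and $C_0\lambda$, for some $\lambda>0$. Let $H(f)=\int wf(u)\,d(\Pi-\Lambda)$, where $f$ ranges over the constant $1$ and the functions $(u-s)_+$, $0\le s\le1$. Then $H$ is within Wasserstein distance $C\sqrt{C_0}$, in the supremum norm, of the centered Gaussian process with the same covariance. The constant $C$ is absolute.*

*Proof.* Let $\phi_j(u)=\cos(\pi(j-1)u)$ for $j\ge1$. For $l\ge1$,
$$\int_0^1(u-s)_+\cos(\pi lu)\,du=\frac{\cos(\pi l)-\cos(\pi ls)}{(\pi l)^2}.$$
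So every $f$ in the class has a uniformly convergent expansion $\sum_jc_j(f)\phi_j$ with $|c_j(f)|\le Cj^{-2}$. Truncating it at $J$ changes either process by at most $C\sqrt{C_0\lambda}/J$ in expected supremum norm.

Put $\mu_j=j^{-2/3}/2$, $\Gamma=\operatorname{diag}(\mu_j)$ and $\xi=(\mu_jH(\phi_j))_{j\le J}$. The jumps of $\xi$ have norm at most $1$. Its covariance satisfies $(\lambda/2)\Gamma^2\preceq\Sigma\preceq C_0\lambda\Gamma^2$. By the upper bound and the min-max principle, Lemma 1 applies with $L=\sqrt{C_0\lambda}$. By the lower bound, the resulting coupling satisfies $\mathbb E|\Gamma(\xi-G)|\le C\sqrt{C_0}$. Finally,
$$\sup_f\Big|\sum_{j\le J}c_j(f)\frac{\xi_j-G_j}{\mu_j}\Big|\le C\Big(\sum_{j\ge1}j^{-4}\mu_j^{-4}\Big)^{1/2}|\Gamma(\xi-G)|\le C|\Gamma(\xi-G)|.$$
Letting $J\to\infty$ proves the lemma. $\square$

We now return to the model of Section 2, assume $(\mathcal I)$, and take $n$ large. We write $N,k,\omega,\epsilon$ for $N_n,k_n,\omega_n,\epsilon_n$.

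Integrating $\mathcal C_1(\gamma)$ shows that, for any $\kappa<1/\gamma<\kappa'$ and all large $z$,
$$s^{-\kappa'}\le\overline F(sz)/\overline F(z)\le s^{-\kappa},\qquad s\ge1. \tag{4.1}$$
We fix $\kappa>2$. Then $v(z):=z\overline F(z)^{1/2}$ is eventually nonincreasing. Under $F$, the law of $Y/z$ given $Y>z$ converges to a Pareto law, and so do its first two moments. Therefore
$$\int(y-z)_+\,dF\sim\frac{\gamma}{1-\gamma}z\overline F(z),\qquad\int(y-z)_+^2\,dF\sim\frac{2\gamma^2}{(1-\gamma)(1-2\gamma)}z^2\overline F(z). \tag{4.2}$$
Together with (1.1), this gives the known relations (see Bellini et al., 2014)
$$\overline F(e(\alpha))\sim\frac{1-\gamma}\gamma(1-\alpha),\qquad D(\alpha)\sim\frac{1-\alpha}\gamma,\qquad\theta(\alpha)\asymp\frac1{v(e(\alpha))}. \tag{4.3}$$
In particular $\log e(\alpha)\asymp|\log(1-\alpha)|$.

Set $t_-=(1-\delta/2)e(\alpha_n)$ and $t_+=2e(\beta_n)$, so that $\omega\log t_+\le C\epsilon$. By the definition of $\omega$, on the event $\{w>0\}$,
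$$z^{-\omega}\overline F(z)\le\overline F(z|\boldsymbol X)\le z^\omega\overline F(z)\qquad\text{for }z\ge(1-\delta)e(\alpha_n). \tag{4.4}$$

**Lemma 4.** *If $r_n\to0$, then uniformly on $I_n$,*
$$|e_h(\alpha)/e(\alpha)-1|\le C(h_n+\omega|\log(1-\alpha)|)\le C\epsilon.$$
*If $(\mathcal B)$ holds, then $r_n=o(k^{-1/2})$ and $\sup_{I_n}|b_n|=O(\overline b_n)$.*

*Proof.* Write $e=e(\alpha)$ and $\Psi_h(t)=\int\varphi_\alpha(y-t)\,dF_h(y)$. Subtract the equation defining $e$, and use (4.4), (4.1) and $(\mathcal L)$. This gives
$$|\Psi_h(e)|\le\omega\int_e^\infty\overline F(z)z^\omega\log z\,dz+C(1-\alpha)h_n\le C(1-\alpha)\,e\,(h_n+\omega\log e).$$
The slope of $\Psi_h$ is at most $-(1-\alpha)$, which proves the first claim.

Next, $|\log(1-\beta_n)|\le\ell_n|\log(1-\alpha_n)|$ for large $n$. Hence
$$\sqrt k\,r_n\le\ell_n^{3/2}\exp(-(\ell_n-1)/2)\,\overline b_n\le C\overline b_n.$$
The bound on $b_n$ follows from the first claim, since $u\mapsto\sqrt u\,|\log u|$ increases near $0$. $\square$

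For the rest of Section 4.1, assume that $r_n\to0$. We make two reductions.

*Poisson sample size.* The estimators depend only on the observations with $w_i>0$. Their number is binomial, with success probability $\mathbb P(w>0)=O(h_n^p)$. The total variation distance between a binomial law and the Poisson law with the same mean is at most the success probability (Barbour and Hall, 1984). We may therefore take the sample size to be Poisson with mean $n$, at a cost $O(\epsilon)$ in $\mathsf d$.

Let $V=n\mathbb Ew^2\asymp N$ and $\mathbb E_*[\cdot]=\mathbb E[w^2\,\cdot]/\mathbb Ew^2$. For a function $f$ of one observation, with value $f_i$ at the $i$th, put
$$\mathbb G[f]=V^{-1/2}\Big(\sum_iw_if_i-n\mathbb E[wf]\Big).$$
This variable is centered, with variance $\mathbb E_*f^2$.

*A homogeneous tail.* Represent $Y=q(1-U|\boldsymbol X)$, where $U$ is uniform and independent of $\boldsymbol X$. Then $Y^0=q(1-U)$ has law $F$ and is independent of $w$. Define
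$$\widetilde Y=Y^0\ \text{ if }Y^0>t_-,\qquad\widetilde Y=Y\wedge t_-\ \text{ otherwise}.$$
Put
$$S(z)=\mathbb G[\mathbb 1_{\{Y>z\}}],\qquad T(z)=\mathbb G[(Y-z)_+]=\int_z^\infty S(y)\,dy,\qquad A_0=\mathbb G[1],\qquad A_1=\mathbb G[Y].$$
A tilde indicates that $Y$ is replaced by $\widetilde Y$. For a process $H$, write $H^*(t)=\sup_{z\ge t}|H(z)|$.

**Lemma 5.** *One has $\|A_0\|_2+\|A_1\|_2\le C$, $\mathbb E_*(Y-\widetilde Y)^2\le C\epsilon^2$, and $\widetilde Y_-=Y_-$ on $\{w>0\}$. Moreover, uniformly in $t\in[t_-,t_+]$,*
$$\|tS^*(t)\|_2+\|T^*(t)\|_2\le Cv(t),\qquad\|(T-\widetilde T)^*(t)\|_2\le C\epsilon v(t),\qquad\|S(t)-\widetilde S(t)\|_2^2\le C\epsilon\overline F(t).$$

*Proof.* The bounds on $A_0$ and $A_1$ follow from $(\mathcal L)$. By (4.4), $\operatorname{Var}S(z)\le z^\omega\overline F(z)$ for $z\ge t_-$. The process $S$ has independent centered increments, so Doob's inequality gives the bound on $S^*$. The bound on $T^*$ follows from $T^*(t)\le\int_t^\infty|S|$, Minkowski's inequality and (4.1).

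For $t\ge t_-$, one has $\{Y>t\}=\{U<\overline F(t|\boldsymbol X)\}$ and $\{\widetilde Y>t\}=\{U<\overline F(t)\}$. With (4.4), this gives the bound on $S-\widetilde S$.

Now work on $\{w>0\}$. By (4.1) and (4.4), for $z\ge(1-\delta)e(\alpha_n)$,
$$Y^0>z^{1+\omega}\ \Longrightarrow\ Y>z\ \Longrightarrow\ Y^0>z^{1-\omega}.$$
If $Y\ne\widetilde Y$, then either $Y^0>t_-$ or $Y^0\le t_-<Y$. Since $t_+^\omega\to1$, the implications above show in both cases that
$$\widetilde Y\ge t_-,\qquad\widetilde Y^{1-2\omega}\le Y\le\widetilde Y^{1+2\omega},\qquad Y^0\le\widetilde Y\le2Y^0.$$
In particular $\widetilde Y_-=Y_-$. If moreover $Y\vee\widetilde Y>t$, then $Y^0>t/4$. By (4.1), it follows that
$$\mathbb E_*\big[(Y-\widetilde Y)^2\mathbb 1_{\{Y\vee\widetilde Y>t\}}\big]\le C\omega^2\,\mathbb E\big[(Y^0)^{2+4\omega}\log^2(Y^0)\,\mathbb 1_{\{Y^0>t/4\}}\big]\le C\epsilon^2v(t)^2.$$
Taking $t=t_-$ bounds $\mathbb E_*(Y-\widetilde Y)^2$. Finally,
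$$T(z)-\widetilde T(z)=\int_0^1\mathbb G\big[(Y-\widetilde Y)\mathbb 1_{\{\widetilde Y+s(Y-\widetilde Y)>z\}}\big]\,ds.$$
For each $s$, the integrand has independent centered increments in $z$. The inequalities of Doob and Minkowski give the remaining bound. $\square$

The linear part of $Z_n-b_n$ is the process
$$\xi_n(\alpha)=\theta(\alpha)\,\mathbb G[\varphi_\alpha(\widetilde Y-e(\alpha))].$$

**Lemma 6.** *One has $\mathbb E\big[1\wedge\sup_{I_n}|Z_n-b_n-\xi_n|\big]\le C(k^{-1/2}+r_n)$.*

*Proof.* We drop the argument $\alpha$ and put $\xi^h=\theta\,\mathbb G[\varphi_\alpha(Y-e_h)]$. The function $z\mapsto(n\mathbb Ew)^{-1}\sum_iw_i\varphi_\alpha(Y_i-z)$ vanishes at $\widehat e_n$ and equals $N^{-1/2}\xi^h/\theta$ at $e_h$. Almost everywhere, minus its derivative equals
$$(2\alpha-1)\big(\overline F_h(z)+N^{-1/2}S(z)\big)+(1-\alpha)\big(1+N^{-1/2}A_0\big). \tag{4.5}$$
Let $\operatorname{av}$ denote the average over $z$ in the segment joining $e_h$ and $\widehat e_n$. Integrating (4.5) gives
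$$(Z_n-b_n)(1+\rho_0+\rho_1)=\xi^h, \tag{4.6}$$
where
$$\rho_0=\frac{2\alpha-1}D\operatorname{av}\big[\overline F(z)-\overline F(e_h)+N^{-1/2}S(z)\big]+\frac{1-\alpha}DN^{-1/2}A_0,$$
$$\rho_1=\frac{2\alpha-1}D\operatorname{av}\big[\overline F_h(z)-\overline F(z)+\overline F(e_h)-\overline F(e)\big].$$
The first term of (4.5) is nonnegative. Hence $1+\rho_0+\rho_1\ge c$ whenever $|A_0|\le\sqrt N/2$.

For $j\ge0$, let the $j$th group consist of the levels $\alpha\in I_n$ with $2^{-j-1}<e(\alpha)/e(\beta_n)\le2^{-j}$. At most $C\ell_n$ groups are nonempty, and we consider only those. Put
$$s_j=(1-\delta/2)\max\{e(\alpha_n),2^{-j-1}e(\beta_n)\},\qquad\Xi_j=\frac{s_jS^*(s_j)+T^*(s_j)}{v(s_j)}+|A_0|+|A_1|.$$
Lemma 5 gives $\mathbb E\Xi_j^2\le C$. On group $j$, one has $s_j\le(1-\delta/2)e$, $s_j\asymp e$ and $N(1-\alpha)\ge c4^jk$. Use Lemmas 4 and 5, together with $|T(e_h)-T(e)|\le|e_h-e|S^*(s_j)$. On this group they give
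$$|\xi^h|\le C\Xi_j,\qquad|\xi^h-\xi_n|\le\Theta_j,$$
for a variable $\Theta_j$ with $\|\Theta_j\|_2\le C\epsilon$.

Let $\Omega_n$ be the event that $\Xi_j\le c_12^j\sqrt k$ for all $j$. Chebyshev's inequality gives $\mathbb P(\Omega_n^c)\le C/k$. Choose the constant $c_1$ small enough. Then on $\Omega_n$ one has $|A_0|\le\sqrt N/2$, and (4.6) gives
$$|\widehat e_n-e_h|/e\le C\Xi_j/(2^j\sqrt k)\le\delta/4$$
on group $j$. The segment of averaging thus lies in $[(1-\delta/2)e,2e]\subset[s_j,t_+]$. By $\mathcal C_1(\gamma)$, (4.4) and Lemma 4,
$$|\rho_0|\le C\Xi_j/(2^j\sqrt k),\qquad|\rho_1|\le C\epsilon.$$
Therefore, on $\Omega_n$,
$$\sup_{I_n}|Z_n-b_n-\xi_n|\le\frac C{\sqrt k}\sum_j2^{-j}\Xi_j^2+\max_j(C\epsilon\,\Xi_j+\Theta_j).$$
Bound the maximum by the square root of the sum of squares, and take expectations. $\square$

For $y_n\in[e(\alpha_n),e(\beta_n)]$, put
$$\zeta_n=\overline F(y_n)^{-1/2}\,\widetilde S(y_n),\qquad\zeta_n^G=\overline F(y_n)^{-1/2}\,\mathbb W[\mathbb 1_{(y_n,\infty)}].$$

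**Lemma 7.** *One has $\mathcal W\big((\xi_n,\zeta_n),(Z,\zeta_n^G)\big)\le C(\Delta_n+\Delta_n^-+\epsilon)$.*

*Proof.* Choose points $t_-=t_0<\dots<t_m=t_+$, one of which is $y_n$, such that $1+\delta/2\le t_j/t_{j-1}\le4$. They divide $\mathbb R$ into $m+2$ cells, closed on the right. The restrictions of the Poisson process $(w_i,\widetilde Y_i)$ to these cells are independent, and so are the restrictions of $\mathbb W$. We may therefore couple each cell separately. Write $\operatorname{err}(f)=|\mathbb G[f(\widetilde Y)]-\mathbb W[f]|$.

*Bounded cells.* On $(t_{j-1},t_j]$, the intensity weighted by $w^2$ is $V\,dF$. By $\mathcal C_1(\gamma)$ and (4.1), the ratio of the maximum to the minimum of its density is bounded. Apply Lemma 3 after rescaling the cell to $[0,1]$. The expected error is at most $C/\sqrt N$ for the indicator of the cell. For the restrictions to the cell of the functions $(y-z)_+$, $z\ge0$, the expected supremum of the errors is at most $Ct_j/\sqrt N$. Note that
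$$\sum_jt_j\le Ct_+,\qquad N^{-1/2}\le C\,\overline F(t_+)^{1/2}\Delta_n.$$

*Upper cell.* Consider the vector
$$\overline F(t_+)^{-1/2}\,\mathbb G\big[(1,\widetilde Y/t_+)\,\mathbb 1_{\{\widetilde Y>t_+\}}\big].$$
Its covariance converges to the second moment matrix of $(1,P)$, where $P$ is a Pareto variable. This matrix is invertible. By (4.1), the jump measure satisfies $\int(|u|^2\wedge|u|^3)\,d\Lambda\le C\Delta_n$. Lemma 2 couples the vector with its Gaussian counterpart with expected error at most $C\Delta_n$. On this cell, $(y-z)_+=y-z$ for all $z\le t_+$.

We now add up the cells. There are at most $Ct_+/t_j$ cells above $t_j$, and $v(t_+)\le v(t_j)$. Hence
$$\mathbb E\sup_{0\le z\le t_+}\operatorname{err}\big((y-z)_+\mathbb 1_{\{y>t_-\}}\big)\le Cv(t_+)\Delta_n,\qquad\mathbb E\operatorname{err}(\mathbb 1_{\{y>t_j\}})\le C\,\overline F(t_j)^{1/2}\Delta_n. \tag{4.7}$$
The second bound settles the comparison of $\zeta_n$ with $\zeta_n^G$. On $I_n$,
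$$\theta(\alpha)\le C/v(t_+),\qquad\theta(\alpha)(1-\alpha)(1+e(\alpha))\le C\sqrt{1-\alpha_n}. \tag{4.8}$$
Decompose $\varphi_\alpha(y-e)=(2\alpha-1)(y-e)_++(1-\alpha)y-(1-\alpha)e$. Apply (4.7) with $z=e$, with $z=0$ and with $j=0$. The region $\{y>t_-\}$ then contributes at most $C\Delta_n$ to $\mathbb E\sup_{I_n}|\xi_n-Z|$.

*Lower cell.* Here $\varphi_\alpha(y-e)=(1-\alpha)(y-e)$, so it suffices to couple the vector $\mathbb G[(1,\widetilde Y)\mathbb 1_{\{\widetilde Y\le t_-\}}]$.

The variables $\widetilde Y$ and $Y^0$ exceed $t_-$ on the same event, and they agree there. So the covariance entries of this vector differ from those of its $\mathbb W$-counterpart by $\mathbb E_*\widetilde Y^j-m^{(j)}(\boldsymbol x)$, for $j=0,1,2$. These differences are $O(\epsilon)$ by $(\mathcal L)$ and Lemma 5. Both matrices converge to the invertible second moment matrix of $(1,Y^0)$. Their square roots therefore differ by $O(\epsilon)$, and the two Gaussian laws are at Wasserstein distance $O(\epsilon)$.

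Separating $\{\widetilde Y<-1\}$ from $\{-1\le\widetilde Y\le t_-\}$ gives
$$\int(|u|^2\wedge|u|^3)\,d\Lambda\le C(L_n+t_-/\sqrt N).$$
By Lemma 2 and (4.8), this cell contributes at most $C\sqrt{1-\alpha_n}\,(L_n+t_-/\sqrt N+\epsilon)$. Since $t_-\sqrt{1-\alpha_n}\asymp v(t_-)$ is bounded, the lemma follows. $\square$

### 4.2 Proofs of main results

#### 4.2.1 Proof of Theorem 1

Combine the reduction to a Poisson sample size with Lemmas 6 and 7, and use $k^{-1/2}\le\Delta_n$ and $\epsilon\le r_n$. This gives the bound. By (4.1), the conditional laws of $R^2$ are uniformly integrable, so $\Delta_n\to0$. By $(\mathcal L)$, the sequence $L_n$ is bounded, so $\Delta_n^-\to0$. $\square$

#### 4.2.2 Proof of Theorem 2

Replacing $\alpha_n$ by $\beta_n$ leaves $\Delta_n$ unchanged and does not increase $r_n$ or $\Delta_n^-$. We may thus assume that $I_n$ consists of the single level $\alpha=\beta_n$. Since $\epsilon=o(\Delta_n)$, we may also use a Poisson sample size.

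Take $y_n=e$ in Lemma 7. By (4.2) and (4.3), $(\xi_n,\zeta_n)$ converges in law to a centered Gaussian pair $(\xi,\zeta)$ with
$$\operatorname{Var}\xi=\sigma^2,\qquad\operatorname{Cov}\big(\xi,\sqrt{\gamma(1-\gamma)}\,\zeta\big)=\gamma^2.$$
Also $\mathbb E\xi_n^2\to\sigma^2$, because the region $\{\widetilde Y\le e\}$ contributes $O(1-\alpha)$ to the variance.

*Step 1: the quadratic term.* With the notation of Lemma 6, put
$$Q_n=-\frac{\sqrt k\,\rho_0\,\xi^h}{1+\rho_0+\rho_1}\,\mathbb 1_{\Omega_n}.$$
By (4.6) and the bounds in the proof of that lemma,
$$\mathbb E\big[1\wedge|Z_n-b_n-\xi_n-k^{-1/2}Q_n|\big]\le C(\epsilon+1/k)=o(\Delta_n). \tag{4.9}$$
On $\Omega_n$,
$$\sqrt k\,|\rho_0|\le C\big(|\xi^h|+(1-\alpha)^{-1/2}S^*(t_-)+(1-\alpha)^{1/2}|A_0|\big).$$
The squares of the three terms on the right are uniformly integrable.

* For the first, $\xi^h-\xi_n\to0$ in $L^2$, and $\xi_n$ converges in law together with its second moment.
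* The second is bounded in $L^4$. This follows from Doob's inequality and from $\mathbb ES(t_-)^4\le3s^4+s^2/V$, where $s^2=\operatorname{Var}S(t_-)\asymp1-\alpha$.
* The third tends to $0$ in $L^2$.

Hence $(Q_n)$ is uniformly integrable.

Both $e_h/e$ and $\widehat e_n/e$ tend to $1$ in probability. For small fixed $a>0$, Doob's inequality bounds the mean square oscillation of $S$ on $[(1-a)e,(1+a)e]$ by $C(a+\epsilon)(1-\alpha)$. With Lemma 5, this gives
$$\operatorname{av}[S(z)]=\widetilde S(e)+o_{\mathbb P}(\sqrt{1-\alpha}).$$
Condition $\mathcal C_1(\gamma)$ gives
$$\operatorname{av}[\overline F(z)-\overline F(e_h)]=-\frac{\overline F(e)}{2\gamma}\,\frac{\widehat e_n-e_h}e\,(1+o_{\mathbb P}(1)).$$
By (4.3), $(\xi_n,Q_n)$ therefore converges in law to $(\xi,Q)$, where
$$Q=\xi\left(\frac{1-\gamma}{2\gamma}\,\xi-\sqrt{\gamma(1-\gamma)}\,\zeta\right),\qquad\mathbb E[Q\mid\xi]=\left(\frac{1-\gamma}{2\gamma}-\frac{\gamma^2}{\sigma^2}\right)\xi^2=\frac{\xi^2}2.$$

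*Step 2: the characteristic function.* Let $\phi_n$ be the characteristic function of $Z_n-b_n$, and let $\Lambda_n$ be the jump measure of $\xi_n$. By (4.9) and uniform integrability, for fixed $t$,
$$\phi_n(t)=\mathbb E\exp(it\xi_n)+\frac{it}{2\sqrt k}\,\mathbb E[\xi^2\exp(it\xi)]+o(\Delta_n).$$
The first term converges to $\exp(-\sigma^2t^2/2)$, locally uniformly in $t$. Taking principal logarithms gives
$$\log\phi_n(t)=\int(\exp(itu)-1-itu)\,\Lambda_n(du)+\frac{i(\sigma^2t-\sigma^4t^3)}{2\sqrt k}+o(\Delta_n).$$
Define
$$\Phi_1=\operatorname{Re}[\log\phi_n(2)-4\log\phi_n(1)],\qquad\Phi_2=\operatorname{Im}[2\log\phi_n(1)-\log\phi_n(2)].$$
Then
$$\begin{aligned}\Phi_1&=2\int(1-\cos u)^2\,d\Lambda_n+o(\Delta_n),\\ \Phi_2&=2\int\sin u\,(1-\cos u)\,d\Lambda_n+\frac{3\sigma^4}{\sqrt k}+o(\Delta_n).\end{aligned} \tag{4.10}$$
The nonlinearity of the estimator contributes the term $3\sigma^4/\sqrt k$. Its positive sign is what rules out cancellation.

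*Step 3: the jumps.* The negative jumps of $\xi_n$ have size at most $Cw(1+Y_-)\sqrt{(1-\alpha)/N}$. Hence
$$\int_{u<0}(u^2\wedge|u|^3)\,d\Lambda_n\le C(1-\alpha)(N^{-1/2}+L_n)=o(\Delta_n).$$

The positive jumps are $aw(R-1)$ on $\{R>1\}$, where now $R=Y^0/e$ and $a=\alpha\theta e/\sqrt V\asymp k^{-1/2}$. Put
$$p_n=\Lambda_n((1,\infty)),\qquad p_n'=\int_{(0,1]}u^3\,d\Lambda_n.$$
Since $aw\le1$, applying (4.1) conditionally on $w$ gives
$$\Lambda_n((s,\infty))\le((1+s)/2)^{-\kappa}p_n,\qquad s\ge1.$$
Thus $\Lambda_n((1,3])\ge3p_n/4$ and $\int_{u>1}u^2\,d\Lambda_n\le Cp_n$. Using $n\mathbb Ew^3\asymp N$, we obtain
$$p_n+p_n'\ge c\int_{u>0}(u^2\wedge u^3)\,d\Lambda_n\ge c\,\mathbb E\big[R^2\min(1,R/\sqrt k)\mathbb 1_{\{R\ge2\}}\mid R>1\big]\ge c\Delta_n. \tag{4.11}$$
The last inequality holds because $R^2\min(1,R/\sqrt k)$ increases with $R$ and $\mathbb P(R\ge2\mid R>1)\ge c$. Equation (4.10) now yields
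$$\Phi_1\ge cp_n+o(\Delta_n),\qquad\Phi_2\ge cp_n'-4p_n+o(\Delta_n). \tag{4.12}$$

*Step 4: conclusion.* Suppose that, along a subsequence, $\mathsf d(Z_n-b_n,G_n)=o(\Delta_n)$ for some Gaussian variables $G_n$. Then $G_n$ converges in law to $\mathcal N(0,\sigma^2)$. At $t=1$ and $t=2$, the principal logarithm of its characteristic function differs from $\log\phi_n(t)$ by $o(\Delta_n)$.

For large $n$, that logarithm equals $it\,\mathbb EG_n-t^2\operatorname{Var}(G_n)/2$. Both combinations defining $\Phi_1$ and $\Phi_2$ vanish on such a function. Thus $\Phi_1$ and $\Phi_2$ are $o(\Delta_n)$. By (4.12), $p_n=o(\Delta_n)$, and then $p_n'=o(\Delta_n)$. This contradicts (4.11).

Since $b_n$ is deterministic, the lower bound is proved. The statement about processes follows from Theorem 1, because evaluation at $\beta_n$ is 1-Lipschitz. $\square$

#### 4.2.3 Proof of Corollary 1

Lemma 4 gives $r_n=o(\Delta_n)$, and the third moment condition gives $\Delta_n^-=O(N^{-1/2})$. Hence Theorem 2 applies, and it remains to evaluate $\Delta_n$.

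Let $P$ be a Pareto variable with $\mathbb P(P>s)=s^{-a}$ for $s\ge1$. The expectation $\mathbb E[P^2\min(1,P/\sqrt k)]$ has order $k^{-1/2}$ if $a>3$, order $k^{-1/2}\log k$ if $a=3$, and order $k^{1-a/2}$ if $2<a<3$.

The integrand is increasing, so (4.1) places $\Delta_n$ between the values for $a=\kappa'$ and $a=\kappa$. These exponents can be taken arbitrarily close to $1/\gamma$. This proves the case $\gamma<1/3$ and the last assertion. If $\overline F(y)\asymp y^{-1/\gamma}$, the conditional survival function of $R$ is comparable to $s^{-1/\gamma}$, uniformly in $s\ge1$. An integration by parts then shows that $\Delta_n$ has the order found for $a=1/\gamma$. $\square$

#### 4.2.4 Proof of Corollary 2

The first assertion follows from Theorem 1 and Lemma 4.

For the second, let $\alpha_n^*$ solve $e(\alpha_n^*)=q(a_n)$. By (4.3), $1-\alpha_n^*\asymp1-\alpha_n$. We may therefore enlarge $I_n$ to contain $\alpha_n^*$ while preserving $(\mathcal I)$ and $(\mathcal B)$. Take $y_n=q(a_n)$ and put
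$$k'=N(1-a_n),\qquad Z_n^q=\sqrt{k'}\,(\widehat q_n(a_n)/y_n-1).$$
By Lemmas 6 and 7, it suffices to show that $Z_n^q=\gamma\zeta_n+o_{\mathbb P}(1)$ with a Poisson sample size.

Fix $t\in\mathbb R$ and let $z=y_n(1+t/\sqrt{k'})$. Unless all weights vanish,
$$Z_n^q\le t\iff\overline F_h(z)+N^{-1/2}S(z)\le(1-a_n)(1+N^{-1/2}A_0).$$
By $\mathcal C_1(\gamma)$, (4.4) and $(\mathcal B)$,
$$\overline F_h(z)=(1-a_n)\Big(1-\frac{t+o(1)}{\gamma\sqrt{k'}}\Big).$$
Lemma 5 and $\operatorname{Var}(\widetilde S(z)-\widetilde S(y_n))=|\overline F(z)-\overline F(y_n)|$ give
$$S(z)=\sqrt{1-a_n}\,(\zeta_n+o_{\mathbb P}(1)).$$
The event $\{Z_n^q\le t\}$ thus has the form $\{\gamma\zeta_n\le t+o_{\mathbb P}(1)\}$. Since $(\zeta_n)$ is tight, applying this on a fine finite grid of values of $t$ proves the claim. This last argument is due to Ghosh (1971). $\square$

#### 4.2.5 Proof of Corollary 3

Let $\overline Z=Z/\sqrt{\operatorname{Var}Z}$, parametrized by $s=-\log(1-\alpha)$. Rice's bound (see Azaïs and Wschebor, 2009, Chapter 4) applies to a centered Gaussian process with unit variance and $C^1$ paths on a compact interval. For $u>0$, it gives
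$$\mathbb P\big(\sup|\overline Z|>u\big)\le\mathbb P(|\mathcal N(0,1)|>u)+\frac{\exp(-u^2/2)}\pi\int\sqrt{\operatorname{Var}\overline Z'(s)}\,ds.$$

Differentiating (1.1) gives $de/ds=(1-\alpha)\int|y-e|\,dF/D\sim\gamma e$. Let $f=\varphi_\alpha(\cdot-e)$ and $f'=df/ds$. Up to terms of norm $o(v(e))$ in $L^2(F)$, one has $f=(\cdot-e)_+$ and $f'=-\gamma e\mathbb 1_{(e,\infty)}$. By (4.2),
$$\operatorname{Var}\overline Z'(s)=\frac{\|f\|^2\|f'\|^2-\langle f,f'\rangle^2}{\|f\|^4}\longrightarrow\frac{1-2\gamma}4\qquad\text{as }s\to\infty.$$
Hence, for large $n$,
$$\mathbb P\Big(\sup_{I_n}|\overline Z|>u_n\Big)\le\Big(1+\frac{\ell_n}{2\pi}\Big)\exp(-u_n^2/2)=\nu.$$

Corollary 2 provides couplings with $\sup_{I_n}|Z_n-Z|=o_{\mathbb P}(1)$. The ratios $\widehat\sigma_n/\sigma$ and $\widehat N_n/N_n$ tend to $1$ in probability, and $\operatorname{Var}Z\to\sigma^2$ uniformly on $I_n$. Since $u_n$ is bounded away from $0$, the factor $1+\eta$ absorbs all these errors. $\square$
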